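\documentclass{article}
\usepackage[letterpaper,textwidth=6in,textheight=9in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\AD}{\mathrm{AD}}
\newcommand{\OS}{\mathrm{OS}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{One-step differentiation without smoothness at the fixed point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One-step differentiation estimates the Jacobian of a fixed point from the derivative of a single iteration. Bolte, Pauwels and Vaiter bounded its error by a contraction term plus the product $\tau$ of a smoothness constant and the distance to the solution. This product does not vanish when the iteration is nonsmooth at its fixed point. We show that, after averaging $K$ successive one-step Jacobians, $\tau$ may be replaced by $\sqrt{\log(K\tau)\log\log K/K}$, up to a constant factor and a vanishing term. This holds for every Lipschitz contraction at almost every parameter, without definability or conservative Jacobians, and the rate is optimal. The argument extends beyond contractions: for well-centered barrier methods on arbitrary convex sets, the averaged estimator is asymptotically exact almost everywhere, although the last one-step Jacobian may fail on an open set. For linear and quadratic programs averaging is unnecessary, and we prove a sharp nonasymptotic bound that allows degenerate constraints.
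\end{abstract}

\section{Introduction}

Equilibrium networks \cite{bai}, optimization layers \cite{amos} and bilevel programs all require the Jacobian of a point $\bar x(\theta)$ computed by a recursion $x_k=F(x_{k-1},\theta)$. The cheapest estimate is the \emph{one-step Jacobian} $J^\OS x_k(\theta)=J_\theta F(x_{k-1},\theta)$, in which $x_{k-1}$ is treated as a constant. Suppose that $F$ is $C^1$, is a $\rho$-contraction in $x$ and is $L_F$-Lipschitz in $\theta$, and that $J_\theta F$ is $L_J$-Lipschitz in $x$. Bolte, Pauwels and Vaiter \cite[Corollary 1]{BPV23} proved that
\begin{equation}\label{eq:BPV}
\|J^\OS x_k(\theta)-J\bar x(\theta)\|\le \frac{\rho L_F}{1-\rho}+L_J\|x_{k-1}-\bar x(\theta)\|.
\end{equation}
They also showed that the error tends to zero when $J_xF$ vanishes at the fixed point, and they asked for an extension to nonsmooth algorithms.

Many solvers are smooth at each iterate and singular at the limit. Smoothing and interior point methods are typical: the local value of $L_J$ grows as the iterates converge. The second term in \eqref{eq:BPV} then no longer tends to zero, and one-step Jacobians can oscillate forever. We show that these oscillations cancel along the run.

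\paragraph{Contributions.}
Let $\tau_{k-1}$ be the second term of \eqref{eq:BPV}, with $L_J$ replaced by a smoothness constant of $F$ near the current iterate, and let $T_K=1+\max_{k<K}\tau_k$. Our main result, Theorem~\ref{thm:main}, states that for every Lipschitz contraction, almost every $\theta$ at which the $\tau_k$ are finite, and all large $K$,
\begin{equation}\label{eq:intro}
\Big\|\frac1K\sum_{k=1}^K J^\OS x_k(\theta)-J\bar x(\theta)\Big\|
\le \frac{\rho L_F}{1-\rho}+C\sqrt{\frac{\log(KT_K)\log\log K}{K}}+o(1).
\end{equation}
The last term is explicit. To reach the limiting error $\rho L_F/(1-\rho)$, the bound \eqref{eq:BPV} needs $\tau_k\to0$, whereas \eqref{eq:intro} allows $\tau_k$ to grow like $\exp(o(k/\log\log k))$. Proposition~\ref{prop:lower} shows that this threshold is exact, that the rate is attained, and that the average cannot be replaced by its last term.

We then turn to interior point methods, for which one-step differentiation was tested numerically in \cite{BPV23}. For any closed convex constraint set and any self-concordant barrier, the averaged estimator converges almost everywhere to the true Jacobian when the centering errors vanish (Theorem~\ref{thm:convex}). For linear and quadratic programs, a single Newton step has Jacobian error at most $52(\nu+1)^2\mu/\delta^2$, where $\nu$ is the parameter of the barrier, $\mu$ is its weight and $\delta$ is the distance to the nearest breakpoint of $\bar x$ (Theorem~\ref{thm:qp}). This is optimal up to a numerical factor. For strictly convex quadratic programs, Corollary~\ref{cor:conservative} covers the breakpoints as well.

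\paragraph{Related works.}
Convergence of the derivatives of smooth iterations goes back to \cite{gilbert}; see \cite{mehmood} for time-varying maps whose Jacobians converge. Truncated and Jacobian-free backpropagation are analyzed for smooth maps in \cite{shaban,fung,BPV23,davy}. In the nonsmooth case, unrolled derivatives converge almost everywhere when $F$ has a contractive conservative Jacobian \cite{BP21,BPV22}, with rates for definable piecewise smooth maps \cite{grazzi}. Limits of gradients of definable families are described in \cite{schechtman}. These structural hypotheses exclude persistent oscillations. We make none of them.

Barrier derivatives are known to converge under linear independence of the active constraints, strict complementarity and a second order condition \cite{fiacco,jiang,frey}. Their limits for right-hand side perturbations of linear programs, and of strictly complementary semidefinite programs, are studied in \cite{holder,sturm}. The use of one interior point step for sensitivity analysis appears in \cite{yildirim}. To our knowledge, neither arbitrary barriers on arbitrary convex sets nor a bound such as Theorem~\ref{thm:qp} have been treated.

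Comparing difference quotients with dyadic martingales is a classical technique, associated with Makarov's law of the iterated logarithm \cite{makarov}; see \cite{nicolau,llorente} for recent versions. We borrow it, with a filtration adapted to the error of the algorithm.

\section{One-step differentiation of Lipschitz contractions}

\subsection{Automatic, one-step and averaged estimators}

Vectors carry the Euclidean norm and matrices the operator norm. We fix $x_0\in\RR^n$ and set $x_k(\theta)=F(x_{k-1}(\theta),\theta)$ for $k\ge1$.

\begin{assumption}[Lipschitz contraction]\label{ass:lip}
There are $0<\rho<1$ and $L_F>0$ such that $F\colon\RR^n\times\RR^m\to\RR^n$ satisfies $\|F(x,\theta)-F(x',\theta')\|\le\rho\|x-x'\|+L_F\|\theta-\theta'\|$ for all $x,x',\theta,\theta'$.
\end{assumption}

A contraction given on a closed convex set takes this form after composition with the projection onto that set. Put $\Lambda=L_F/(1-\rho)$. The next facts follow from Banach's theorem and an induction based on $\rho\Lambda+L_F=\Lambda$.

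\begin{lemma}\label{lem:basic}
Under Assumption~\ref{ass:lip}, $F(\cdot,\theta)$ has a unique fixed point $\bar x(\theta)$. The maps $x_k$ and $\bar x$ are $\Lambda$-Lipschitz, and $e_k(\theta)=\|x_k(\theta)-\bar x(\theta)\|$ satisfies $e_{k+1}\le\rho e_k$.
\end{lemma}

By Rademacher's theorem, for almost every $\theta$ the Jacobian $J\bar x(\theta)$ exists, so that
\[
\omega_\theta(r)=\sup_{0<\|h\|\le r}\frac{\|\bar x(\theta+h)-\bar x(\theta)-J\bar x(\theta)h\|}{\|h\|}
\]
tends to zero with $r$. We set $\omega_\theta(0)=0$.

Smoothness is measured only near the points visited by the algorithm. Let $L_k(\theta)$ be the least $L\ge1$ such that $F$ has an $L$-Lipschitz Jacobian, jointly in $(x,\theta)$, on the open ball of radius $1/L$ centered at $(x_k(\theta),\theta)$. We call $\theta$ \emph{regular} if such an $L$ exists for every $k$, and we then put
\[
\tau_k(\theta)=L_k(\theta)\,e_k(\theta),\qquad T_K(\theta)=1+\max_{0\le k<K}\tau_k(\theta).
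\]
At a regular parameter, write $A_k=J_xF(x_{k-1}(\theta),\theta)$. The one-step and automatic differentiation estimators are
\begin{equation}\label{eq:rec}
J^\OS x_k=J_\theta F(x_{k-1}(\theta),\theta),\qquad J^\AD x_k=Jx_k=A_k\,Jx_{k-1}+J^\OS x_k .
\end{equation}
Their means over $k=1,\dots,K$ are denoted by $\bar J^\OS_K(\theta)$ and $\bar J^\AD_K(\theta)$.

If $\tau_{k-1}<1$, the ball of smoothness contains $(\bar x(\theta),\theta)$, and the proof in \cite{BPV23} gives \eqref{eq:BPV} with second term $\tau_{k-1}$. Conversely, if $JF$ is not Lipschitz near the fixed point, then $\tau_k\ge1$ for all $k$. This is the regime of interest here.

\begin{example}[Singularities at the solution]
If $F$ is $C^2$ off the graph of $\bar x$, with second derivatives $O(1/\|x-\bar x(\theta)\|)$, then $\tau_k$ is bounded along every orbit that does not terminate.

For a second example, let $\Phi$ be any map satisfying Assumption~\ref{ass:lip}, let $\rho<q<1$, and let $\xi$ have a smooth compactly supported density. For small $\epsilon>0$, the continuation scheme
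\[
F((y,t),\theta)=\big(\EE\,\Phi((y,\theta)+\epsilon t\xi),\ qt\big)
\]
is a contraction with second derivatives $O(1/t)$ for $t>0$. Started from $t=1$, it has $e_k=O(q^k)$ and $L_k=O(q^{-k})$, so $\tau_k$ is again bounded.
\end{example}

\subsection{Approximation analysis of averaged one-step differentiation}

The idea is that $Jx_k-J\bar x$ is nearly constant on parameter cubes much smaller than $1/L_k$, and has nearly zero mean on cubes much larger than $e_k$. Distant iterations therefore oscillate at different scales and behave like martingale differences. The next lemma makes this precise.

\begin{lemma}[Cancellation across scales]\label{lem:scales}
Let $\Theta\subset\RR^m$ be open and let $u_k\colon\Theta\to\RR^n$, $k\ge1$, be locally Lipschitz. Let $r_0\ge r_1\ge\cdots$ be nonnegative $1$-Lipschitz functions on $\Theta$ tending pointwise to zero. The following holds for almost every $\theta\in\Theta$ such that all $r_k(\theta)$ are positive.

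Let $a\in\RR^n$ and $D\in\RR^{n\times m}$, and let $M$ be a positive integer bounding $\|D\|$ and all $\|Ju_k(\theta)\|$. For integers $k>w\ge1$, let $\eta_{k,w}$ be the least $\eta\in[0,\infty]$ such that, for almost all $h$ with $\theta+h\in\Theta$,
\begin{align}
\|u_k(\theta+h)-a-Dh\|&\le\eta\, r_{k-w}(\theta) &&\text{if }\|h\|\le r_{k-w}(\theta),\label{eq:a}\\
\|Ju_k(\theta+h)\|&\le M+\eta &&\text{if }\|h\|\le r_{k-w}(\theta),\label{eq:b}\\
\|Ju_k(\theta+h)-Ju_k(\theta)\|&\le\eta &&\text{if }\|h\|\le r_{k+w}(\theta).\label{eq:c}
\end{align}
Then there is $K_0$ such that, for all $K\ge K_0$ and all $w\in\{1,2,4,\dots\}$,
\[
\Big\|\frac1K\sum_{k=1}^KJu_k(\theta)-D\Big\|\le C_0M\sqrt{\frac{w\log\log K}{K}}+\frac{C_0}{K}\sum_{k=w+1}^K\min\{M,\eta_{k,w}\},
\]
where $C_0$ depends only on $n$ and $m$.
\end{lemma}

\begin{proof}
The left-hand side is at most $2M$, so we may assume $w\le K$. Since $\Theta$ is a countable union of half-open cubes with closure in $\Theta$, it suffices to work in one such cube $U^0$, equipped with the uniform probability. We may also fix $M$ and one entry of the matrices. Below, $C$ denotes numerical constants.

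\emph{A filtration.} Call a dyadic subcube $U$ of $U^0$ \emph{$k$-admissible} if $\diam U\le\inf_U r_k$. As $r_k$ is $1$-Lipschitz, a dyadic cube containing $\theta$ is $k$-admissible as soon as its diameter is at most $r_k(\theta)/2$. Hence the maximal $k$-admissible cubes partition $U^0\cap\{r_k>0\}$. Let $U_k(\theta)$ be the one containing $\theta$. There is $k_0=k_0(\theta)\ge1$ such that $U_k(\theta)\neq U^0$ for $k\ge k_0$, and maximality then gives
\begin{equation}\label{eq:diam}
r_k(\theta)/4<\diam U_k(\theta)\le r_k(\theta).
\end{equation}
Let $\cG_k$ be generated by the maximal $k$-admissible cubes and the Borel subsets of $U^0\cap\{r_k=0\}$, and let $\cG_k$ be trivial for $k<0$. Every $(k+1)$-admissible cube is $k$-admissible, and the sets $\{r_k=0\}$ increase, so $(\cG_k)$ is a filtration. Where $r_k(\theta)>0$, the conditional expectation given $\cG_k$ is the mean over $U_k(\theta)$, and we use this version.

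\emph{Martingale differences.} Let $X_k$ be the chosen entry of $Ju_k$, clipped to $[-M,M]$, and set
\[
Y_{k,w}=\EE[X_k\mid\cG_{k+w}]-\EE[X_k\mid\cG_{k-w}].
\]
Along each residue class of $k$ modulo $2w$, these are martingale differences bounded by $2M$. Let $w\le2^j$ be a power of two. Each class has $N=2^j/w$ elements in $\{1,\dots,2^{j+1}\}$. By the maximal Azuma--Hoeffding inequality, the largest absolute partial sum within a class exceeds $t$ with probability at most $2\exp(-t^2/(8M^2N))$. Its $L^p$ norm is thus at most $CM\sqrt{pN}$ for $p\ge1$. Summing over the $2w$ classes,
\[
\Big\|\max_{K\le2^{j+1}}\Big|\sum_{k=1}^KY_{k,w}\Big|\,\Big\|_{L^p}\le CM\sqrt{p\,w\,2^j}.
\]
Take $p=3\log j$. By Markov's inequality, the maximum exceeds $\mathrm e$ times this bound with probability at most $j^{-3}$. There are $j+1$ values of $w$, so the Borel--Cantelli lemma applies. Choosing $j$ with $2^j\le K<2^{j+1}$, we find that for almost every $\theta$, all large $K$ and all powers of two $w\le K$,
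\begin{equation}\label{eq:lil}
\Big|\sum_{k=1}^KY_{k,w}(\theta)\Big|\le CM\sqrt{wK\log\log K}.
\end{equation}
The exceptional set does not depend on $a$ or $D$.

\emph{Remainders.} Let $d$ be the chosen entry of $D$. Note that $X_k(\theta)$ is not affected by the clipping, and that $|X_k(\theta)-d-Y_{k,w}(\theta)|\le4M$ for all $k$. Now let $k\ge w+k_0$ and $\eta=\eta_{k,w}$. By \eqref{eq:c} and \eqref{eq:diam}, the mean of $X_k$ over $U_{k+w}(\theta)$ is within $\eta$ of $X_k(\theta)$.

The cube $U_{k-w}(\theta)$ has side at least $r_{k-w}(\theta)/(4\sqrt m)$. The mean of a partial derivative of $u_k$ over this cube is a mean of difference quotients between two opposite faces. By \eqref{eq:a}, which extends to the faces by continuity, it is within $8\sqrt m\,\eta$ of the corresponding column of $D$. By \eqref{eq:b}, clipping changes the mean of an entry by at most $\eta$. Therefore
\[
|X_k(\theta)-d-Y_{k,w}(\theta)|\le(8\sqrt m+2)\min\{M,\eta_{k,w}\}.
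\]
The indices $k<w+k_0$ contribute at most $4M(w+k_0)\le8M\sqrt{wK}$ to the sum once $K\ge k_0^2$. Together with \eqref{eq:lil}, this proves the lemma.
\end{proof}

\begin{theorem}[Averaged one-step differentiation]\label{thm:main}
Under Assumption~\ref{ass:lip}, there is $C=C(n,m,\rho,L_F)$ such that, for almost every regular $\theta$ and all $K\ge K_0(\theta)$,
\[
\|\bar J^\OS_K(\theta)-J\bar x(\theta)\|\le\frac{\bar\rho_KL_F}{1-\rho}+\varepsilon_K,
\qquad
\|\bar J^\AD_K(\theta)-J\bar x(\theta)\|\le\varepsilon_K,
\]
where $\bar\rho_K=\frac1K\sum_{k=1}^K\|A_k\|\le\rho$ and
\[
\varepsilon_K=C\sqrt{\frac{\log(KT_K(\theta))\,\log\log K}{K}}+\frac CK\sum_{k=1}^K\omega_\theta(e_k(\theta)).
\]
\end{theorem}

The last term of $\varepsilon_K$ always tends to zero. It is $O(1/K)$ if $\omega_\theta(r)=O(r^\alpha)$ for some $\alpha>0$.

\begin{proof}
By \eqref{eq:rec} and Lemma~\ref{lem:basic}, $\|J^\OS x_k-J^\AD x_k\|\le\Lambda\|A_k\|$, so it suffices to prove the second inequality. If $e_k(\theta)=0$ for some $k$, then $F$ is $C^1$ near the fixed point and \eqref{eq:rec} eventually has constant coefficients. In that case $Jx_k(\theta)\to J\bar x(\theta)$ geometrically, the mean has error $O(1/K)$, and we are done.

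Otherwise, apply Lemma~\ref{lem:scales} with $u_k=x_k$, $r_k=e_k/(1+2\Lambda)$, $a=\bar x(\theta)$, $D=J\bar x(\theta)$ and $M=\lceil\Lambda\rceil$. Given $K$, let $w$ be the least power of two such that $\rho^wKT_K(\theta)\le1$. Then
\[
w\le1+2\log(KT_K(\theta))/\log(1/\rho).
\]
We bound $\eta_{k,w}$ for $w<k\le K$. Condition \eqref{eq:b} holds with $\eta=0$. If $\|h\|\le r_{k-w}(\theta)$, then
\[
e_k(\theta+h)\le\rho^w(1+2\Lambda)\,r_{k-w}(\theta+h)\le\frac{2(1+2\Lambda)}{K}\,r_{k-w}(\theta).
\]
Hence \eqref{eq:a} holds with $\eta=2(1+2\Lambda)/K+\omega_\theta(e_{k-w}(\theta))$.

Finally, let $\|h\|\le r_{k+w}(\theta)$ and $0\le i<k$. The distance between $(x_i(\theta+h),\theta+h)$ and $(x_i(\theta),\theta)$ is at most
\[
(1+\Lambda)\|h\|\le e_{k+w}(\theta)\le\rho^we_i(\theta)<\frac1{KL_i(\theta)}.
\]
So $F$ is differentiable at both points, with Jacobians that differ by at most $1/K$. By \eqref{eq:rec}, the numbers $\Delta_i=\|Jx_i(\theta+h)-Jx_i(\theta)\|$ satisfy $\Delta_0=0$ and $\Delta_{i+1}\le\rho\Delta_i+(1+\Lambda)/K$. Thus \eqref{eq:c} holds with $\eta=(1+\Lambda)/((1-\rho)K)$. Inserting these bounds in Lemma~\ref{lem:scales} gives the result, since the terms of order $1/K$ are absorbed by the square root.
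\end{proof}

\begin{corollary}[Linear and superlinear algorithms]\label{cor:limit}
Under Assumption~\ref{ass:lip}, for almost every regular $\theta$ such that
\begin{equation}\label{eq:threshold}
\log(1+\tau_k(\theta))=o(k/\log\log k),
\end{equation}
we have $\bar J^\AD_K(\theta)\to J\bar x(\theta)$ and $\limsup_K\|\bar J^\OS_K(\theta)-J\bar x(\theta)\|\le\rho L_F/(1-\rho)$. If moreover $A_k\to0$, then $\bar J^\OS_K(\theta)\to J\bar x(\theta)$.
\end{corollary}

\begin{proof}
Condition \eqref{eq:threshold} gives $\log(KT_K)=o(K/\log\log K)$, so $\varepsilon_K\to0$. If $A_k\to0$, then $\bar\rho_K\to0$.
\end{proof}

These are the limiting conclusions of Corollaries 1 and 2 of \cite{BPV23}, obtained without any derivative of $F$ at the fixed point.

\begin{remark}[Cost and hypergradients]
In a bilevel problem with a $C^1$ outer objective $g$, the vector $(\bar J^\OS_K)^T\nabla g(x_K)$ has limiting error at most $\rho\Lambda\|\nabla g(\bar x(\theta))\|$ in the setting of Corollary~\ref{cor:limit}. Computing it takes $K$ independent vector-Jacobian products. One may instead draw $N$ indices uniformly and independently in $\{1,\dots,K\}$ and differentiate only these steps. This adds a centered error of root mean square at most $L_F\|\nabla g(x_K)\|/\sqrt N$. For $N=1$ the cost is that of the usual one-step method, and Theorem~\ref{thm:main} bounds the bias.
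\end{remark}

\section{Interior point methods for convex programs}\label{sec:ipm}

We now drop the contraction hypothesis and consider the problem
\begin{equation}\label{eq:cvx}
\min_x\ \tfrac12x^TQx-\langle c,x\rangle\quad\text{s.t.}\quad Ax=b,\quad x\in\cC,
\end{equation}
with parameter $\theta=(c,b)\in\RR^n\times\RR^p$, so that $m=n+p$. Other convex objectives can be moved into $\cC$ by means of an epigraph variable. The proofs for this section are in Appendix~\ref{app:ipm}.

\subsection{Newton steps along the central path}

\begin{assumption}[Barrier]\label{ass:barrier}
The matrix $Q$ is symmetric positive semidefinite and $A$ is onto. The set $\cC$ is closed and convex with nonempty interior, and $\phi$ is a $\nu$-self-concordant barrier for it, with $\nu\ge1$. This means that $\phi$ is convex and $C^3$ on $\operatorname{int}\cC$, tends to $+\infty$ at the boundary, and satisfies
\[
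|\nabla^3\phi(x)[v,v,v]|\le2\|v\|_x^3,\qquad\langle\nabla\phi(x),v\rangle^2\le\nu\|v\|_x^2,\qquad\text{where }\|v\|_x^2=v^T\nabla^2\phi(x)v.
\]
The parameter ranges over an open set $\Theta$ on which $b\in A(\operatorname{int}\cC)$ and the solution set of \eqref{eq:cvx} is nonempty and bounded.
\end{assumption}

Adding $\mu\phi$ to the objective, with $\mu>0$, gives a problem with a unique solution $z_\mu(\theta)$, the \emph{central point}. Put $H_\mu(x)=Q+\mu\nabla^2\phi(x)$. For $H\succeq0$ positive definite on $\ker A$, define $P(H)\in\RR^{n\times m}$ by
\[
P(H)(\dot c,\dot b)=\arg\min\{\tfrac12d^THd-\langle\dot c,d\rangle:\ Ad=\dot b\}.
\]
The Newton step for the penalized problem and its one-step Jacobian are
\[
F_\mu(x,\theta)=x+P(H_\mu(x))\big(c-Qx-\mu\nabla\phi(x),\,b-Ax\big),\qquad J_\theta F_\mu(x,\theta)=P(H_\mu(x)).
\]
We call $\|x-z_\mu(\theta)\|_{z_\mu(\theta)}$ the \emph{centering error} of $x$.

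A barrier method uses weights $\mu_k=\mu_0q^k$ with $0<q<1$. Stage $k$ ends with a Newton step $x_k=F_{\mu_k}(y_k,\theta)$ from a point $y_k$ with centering error $\beta_k$. We set $J^\OS x_k=J_\theta F_{\mu_k}(y_k,\theta)$ and denote the mean by $\bar J^\OS_K$ as before. Short-step methods keep $\beta_k\le1/2$ with one step per stage, and additional Newton steps converge quadratically to the central point \cite{NN}. How $y_k$ is produced plays no role below.

\subsection{Approximation analysis for general convex constraints}

By Mignot's theorem, recalled in the appendix, for almost every $\theta\in\Theta$ the solution $\bar x(\theta)$ is unique and all selections of solutions have the same Jacobian $J\bar x(\theta)$ at $\theta$.

\begin{theorem}[Arbitrary convex sets and barriers]\label{thm:convex}
Under Assumption~\ref{ass:barrier}, fix $\mu_0$ and $q$. For almost every $\theta\in\Theta$ there is $\kappa(\theta)<\infty$ such that every run with all $\beta_k\le1/2$ satisfies
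\[
\limsup_{K\to\infty}\|\bar J^\OS_K(\theta)-J\bar x(\theta)\|\le\kappa(\theta)\limsup_{k\to\infty}\beta_k .
\]
In particular, $\bar J^\OS_K(\theta)\to J\bar x(\theta)$ whenever $\beta_k\to0$.
\end{theorem}

No contraction term remains, even though $\mu_k$ decreases only linearly and $q$ may be close to $1$. Section~\ref{sec:sharp} shows that averaging is needed, already when $\cC$ is the epigraph of a parabola.

\subsection{Linear and quadratic programs}

When $\cC$ is a polyhedron, the solution is locally affine off finitely many hyperplanes (Lemma~\ref{lem:cells}). The last step alone is then accurate.

\begin{theorem}[Nonasymptotic bound for a single step]\label{thm:qp}
Under Assumption~\ref{ass:barrier}, suppose that \eqref{eq:cvx} has an affine selection of solutions $\bar x$ on an open ball $B(\theta,\delta)\subset\Theta$. Then, for every $\mu>0$ and every $x$ with centering error at most $1/2$,
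\[
\|J_\theta F_\mu(x,\theta)-J\bar x(\theta)\|\le52\,(\nu+1)^2\,\frac{\mu}{\delta^2}.
\]
\end{theorem}

The data $Q$, $A$ and $\cC$ enter only through $\nu$ and $\delta$. The matrix $Q$ may vanish, and the active constraints may be redundant or linearly dependent.

To treat the breakpoints, recall from \cite{BP21} that a \emph{conservative Jacobian} for a locally Lipschitz map $\bar x$ is a locally bounded set-valued map $\mathcal D$, with closed graph and nonempty values, that obeys the chain rule along curves. That is, for every absolutely continuous $\gamma$ and almost every $t$, one has $(\bar x\circ\gamma)'(t)=D\gamma'(t)$ for all $D\in\mathcal D(\gamma(t))$. The next statement is in the spirit of \cite{schechtman}, and it allows inexact centering.

\begin{corollary}[All parameters]\label{cor:conservative}
Under Assumption~\ref{ass:barrier}, let $Q\succ0$, $\cC=\{x:Gx\le g\}$ and $\phi(x)=-\sum_i\log(g-Gx)_i$. Let $\mathcal D(\theta)$ be the set of limits of $J_\theta F_{\mu^j}(x^j,\theta^j)$, where $\theta^j\to\theta$, $\mu^j\to0$ and $x^j$ has centering error at most $1/2$ for $(\mu^j,\theta^j)$. Then $\mathcal D$ is a conservative Jacobian for $\bar x$ on $\Theta$.
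\end{corollary}

\section{Worst-case examples}\label{sec:sharp}

We give three examples, one for each theorem.

\paragraph{A contraction attaining the rate.}
In the following example $\omega_\theta=0$ and dropping derivatives causes no error, so only the square root term of Theorem~\ref{thm:main} is at work.

\begin{proposition}\label{prop:lower}
There is a numerical constant $c_0>0$ with the following property. Let $0<\rho<1$, and let $(w_j)$ be nondecreasing powers of two with $j\le w_j\le2^j/\log j$ for large $j$. There are $x_0$ and $F$ satisfying Assumption~\ref{ass:lip}, with $n=2$, $m=1$, $L_F=1$ and $\bar x\equiv0$, such that almost every $\theta$ is regular and satisfies:
\begin{enumerate}
\item[(i)] $J^\OS x_k=J^\AD x_k$ and $\|J^\OS x_k\|=1$ for all $k\ge1$;
\item[(ii)] $\log(KT_K)=O(w_j)$, uniformly in $K\le2^{j+1}$;
\item[(iii)] $\max_{K\in\{2^j,2^{j+1}\}}\|\bar J^\OS_K\|\ge c_0\sqrt{w_j(\log j)/2^j}$ for infinitely many $j$.
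\end{enumerate}
\end{proposition}

By (ii) and (iii), the error has order $\sqrt{\log(KT_K)\log\log K/K}$ for infinitely many $K$. If $w_j$ has order $j$ and $\rho<1/2$, then \eqref{eq:threshold} holds, yet by (i) the last one-step Jacobian violates the bound $\rho L_F/(1-\rho)$. If $w_j$ is as large as allowed, then $\log(1+\tau_k)=O(k/\log\log k)$ and $\limsup_K\|\bar J^\OS_K\|\ge c_0/\sqrt2$, which exceeds $\rho L_F/(1-\rho)$ for small $\rho$. So $o$ cannot be replaced by $O$ in \eqref{eq:threshold}.

\begin{proof}
For large $j$, cut the integers in $(2^j,2^{j+1}]$ into $N_j=2^j/w_j$ consecutive blocks of length $w_j$, and let $n_k$ be the last index of the block containing $k$. Put $n_k=k$ for the finitely many remaining indices. Choose $q=2^{-\ell}$, with $\ell$ an integer, such that $3q\le\rho$. Let $\chi\colon\RR\to[0,1]$ be $4$-Lipschitz, equal to $1$ on $[3/4,5/4]$ and to $0$ outside $(1/2,3/2)$. Define
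\[
u_k(\theta)=\dist(\theta,q^{n_k}\ZZ),\qquad F((t,y),\theta)=\Big(qt,\ \sum_{k\ge1}\chi(q^{1-k}t)\,u_k(\theta)\Big),\qquad x_0=(1,0).
\]
The terms of the sum have disjoint supports in $t$, and $0\le u_k\le q^k/2$. The sum is thus $2q$-Lipschitz in $t$ and $1$-Lipschitz in $\theta$, so Assumption~\ref{ass:lip} holds. We have $\bar x\equiv0$ and $x_k=(q^k,u_k(\theta))$. If $\theta$ is not a dyadic rational, it is regular and $J^\OS x_k=J^\AD x_k=(0,u_k'(\theta))^T$ with $u_k'(\theta)=\pm1$. This gives (i).

By periodicity, take $\theta$ uniform in $[0,1)$. By the Borel--Cantelli lemma, almost surely its distance to the kinks of $u_k$ is at least $q^{n_k}/k^2$ for large $k$. Then $F$ is affine on the ball of that radius around $(x_{k-1},\theta)$. Since $e_{k-1}\le2q^{k-1}$, we get $\tau_{k-1}\le2k^2q^{-w_j}$ for large $k\in(2^j,2^{j+1}]$, whence (ii).

The sign $u_k'(\theta)$ is determined by the binary digit of $\theta$ of rank $\ell n_k+1$. Hence $\sum_{2^j<k\le2^{j+1}}u_k'(\theta)=w_jS_j$, where the $S_j$ are independent and $S_j$ is a sum of $N_j\ge\log j$ independent fair signs. By the Paley--Zygmund inequality, a sum of $N$ fair signs is at least $\sqrt N/2$ with probability at least $3/32>\mathrm e^{-3}$. For large $j$, split the $N_j$ signs into $g_j=\lfloor(\log j)/3\rfloor$ groups of size at least $N_j/(2g_j)$. This shows that $S_j\ge\sqrt{g_jN_j/8}$ with probability at least $\mathrm e^{-3g_j}\ge1/j$. By the second Borel--Cantelli lemma, this almost surely happens infinitely often. For such $j$, one of the sums $\sum_{k\le K}u_k'(\theta)$, $K\in\{2^j,2^{j+1}\}$, has modulus at least $\frac12\sqrt{g_jw_j2^j/8}$, which gives (iii).
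\end{proof}

\paragraph{A barrier on the parabola for which the last step fails.}
Let $\cC=\{(y,t):t\ge y^2/2\}$ and minimize $at-\gamma y$ over $\cC$, with $\gamma\in\RR$ and $4/5<a<4/3$. The solution has $\bar y=\gamma/a$ and is analytic in $(\gamma,a)$. Write $s=t-y^2/2$. Let $\chi$ be smooth, compactly supported in $(1/2,3/2)$ and equal to $1$ on $[3/4,5/4]$, and set
\[
\phi=-2\log s+\epsilon\psi,\qquad\psi=\sum_{k\ge0}\chi(4^ks/2)\cos(2^ky).
\]
We first check that $\phi$ is a $3$-self-concordant barrier for small $\epsilon\in(0,1/4]$. The function $-\log s$ is a $1$-self-concordant barrier \cite{NN}. Let $|v|$ be its local norm, which is Euclidean at $(0,1)$. The affine map
\[
(y,t)\mapsto\big(y_0+\sqrt{s_0}\,y,\ y_0^2/2+y_0\sqrt{s_0}\,y+s_0t\big)
\]
multiplies $s$ by $s_0$, so it preserves these local norms, and it sends $(0,1)$ to an arbitrary interior point. Near $(0,1)$, the pullback of $\psi$ is either zero or a single term $\chi(4^ks_0s/2)\cos(2^ky_0+2^k\sqrt{s_0}\,y)$ with $4^ks_0\le3$. Hence $|\nabla^i\psi[v,\dots,v]|\le C|v|^i$ for $i\le3$, uniformly on $\operatorname{int}\cC$. Consequently
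\[
|\langle\nabla\phi,v\rangle|\le(2+C\epsilon)|v|,\qquad v^T\nabla^2\phi\,v\ge(2-C\epsilon)|v|^2,\qquad|\nabla^3\phi[v,v,v]|\le(4+C\epsilon)|v|^3,
\]
which proves the claim.

Take $\mu_k=4^{-k}$ and exact centering. Writing stationarity in the coordinates $(y,s)$ shows that the central point is given by $s=2\mu_k/a$ and $ay-\gamma=\epsilon2^{-k}\sin(2^ky)$. Let $\alpha_k$ be the value of $2^ky$ at this point. The entry $\partial y/\partial\gamma$ of $J^\OS x_k=Jz_{\mu_k}$ equals $1/(a-\epsilon\cos\alpha_k)$, and it tends to the correct value $1/a$ only if $\cos\alpha_k\to0$. In that case $\cos2\alpha_k\to-1$. But $|\alpha_k-2^k\gamma/a|\le\epsilon/a$, so $|\cos\alpha_{k+1}-\cos2\alpha_k|\le3\epsilon/a<1$, a contradiction. Thus $J^\OS x_k\not\to J\bar x$ at \emph{every} parameter of this open set, while the averages converge almost everywhere by Theorem~\ref{thm:convex}.

\paragraph{A linear program attaining the nonasymptotic bound.}
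Let $\cC=\{(t,y):|y|\le t\}$, $Q=0$ and $c=(-1,0)$, with no equality constraint. The solution is $0$ on the ball of radius $\delta=1/\sqrt2$ around $c$. For an integer $\nu\ge2$, take $\phi=-(\nu-2)\log t-\log(t^2-y^2)$. Then $z_\mu=(\nu\mu,0)$ and $P(H_\mu(z_\mu))=\operatorname{diag}(\nu\mu,\nu^2\mu/2)$. The error equals $\nu^2\mu/(4\delta^2)$, so only the numerical constant in Theorem~\ref{thm:qp} can be improved.

\section{Conclusion}

The limiting guarantees of one-step differentiation do not require smoothness at the fixed point. After averaging, they hold almost everywhere under the growth condition \eqref{eq:threshold}, which cannot be relaxed from $o$ to $O$. The same cancellation justifies one-step differentiation of barrier methods on arbitrary convex sets, and polyhedral problems admit a sharp bound for a single step. When $F$ is smooth at its fixed point, \eqref{eq:BPV} remains the better estimate. We have not obtained an effective value of $K_0(\theta)$ in Theorem~\ref{thm:main} or a rate in Theorem~\ref{thm:convex}, and both would be useful in bilevel optimization.

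\appendix

\section{Proofs for Section~\ref{sec:ipm}}\label{app:ipm}

We write $\|v\|_H^2=v^THv$ for $H\succeq0$, and $\langle v,v'\rangle_x=v^T\nabla^2\phi(x)v'$. We use three standard properties of self-concordant barriers; see \cite[Chapter 2]{NN} and \cite[Chapter 4]{nesterov}. Let $z\in\operatorname{int}\cC$ and $t=\|x-z\|_z$.
\begin{itemize}
\item[(B1)] If $t<1$, then $x\in\operatorname{int}\cC$ and $(1-t)^2\nabla^2\phi(z)\preceq\nabla^2\phi(x)\preceq(1-t)^{-2}\nabla^2\phi(z)$.
\item[(B2)] If $x\in\operatorname{int}\cC$, then $\langle\nabla\phi(x)-\nabla\phi(z),x-z\rangle\ge t^2/(1+t)$.
\item[(B3)] If $x\in\cC$, then $\langle\nabla\phi(z),x-z\rangle\le\nu$.
\end{itemize}

\paragraph{The central path.}
For $\theta\in\Theta$, the objective grows at least linearly on the feasible set, since it is convex with a nonempty bounded set of minimizers. The barrier decreases at most logarithmically, since $\exp(-\phi/\nu)$ is concave. So the penalized problem has a minimizer.

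Suppose that $v\in\ker A$ and $v^TH_\mu(x)v=0$. Then $Qv=0$, and $\cC+\RR v=\cC$ by (B1). The objective is affine, hence constant, on the feasible line with direction $v$ through a solution, so $v=0$. Thus $H_\mu(x)$ is positive definite on $\ker A$. The central point and its multiplier form the unique solution $s_\mu(\theta)=(z_\mu(\theta),\lambda_\mu(\theta))$ of
\begin{equation}\label{eq:central}
Qz+\mu\nabla\phi(z)-A^T\lambda=c,\qquad Az=b .
\end{equation}
By the implicit function theorem, $s_\mu$ is $C^1$ on $\Theta$ and $Jz_\mu=P(H_\mu(z_\mu))$.

\paragraph{The solution map.}
Let $N_\cC$ denote the normal cone and set
\[
S(\theta)=\{(x,\lambda):\ c+A^T\lambda-Qx\in N_\cC(x),\ Ax=b\}.
\]
For $\theta\in\Theta$, the solutions of \eqref{eq:cvx} are the first components of the elements of $S(\theta)$, because $b\in A(\operatorname{int}\cC)$. The inverse of $S$ is the sum of a monotone linear map and the normal cone map of $\cC\times\RR^p$, so $S$ is maximal monotone. Mignot's theorem \cite{mignot} (see also \cite[Chapter 12]{RW}) states that a maximal monotone map on $\RR^m$ is differentiable almost everywhere in the interior of its domain. Thus, for almost every $\theta\in\Theta$, the set $S(\theta)$ is a singleton $\{\bar s\}$ and there is a matrix $E$ such that
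\begin{equation}\label{eq:mignot}
\sup_{s'\in S(\theta+h)}\|s'-\bar s-Eh\|=o(\|h\|).
\end{equation}
The first $n$ rows of $E$ form $J\bar x(\theta)$.

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
Fix $\theta$ satisfying \eqref{eq:mignot} and $R\ge1$, and write $r=\sqrt\mu$. In Steps 1 to 3, $\mu$ is small enough, depending on $\theta$ and $R$. The constants $\kappa_i$ depend only on $\nu$ and $\|E\|$.

\emph{Step 1: position of the central path.} Let $\|h\|\le(R+1)r$ and $z=z_\mu(\theta+h)$. For a unit vector $v\in\RR^m$, take $s'=(x',\lambda')\in S(\theta+h+rv)$, with associated normal vector $\zeta'\in N_\cC(x')$. Subtracting the optimality conditions and using (B3),
\[
\langle s'-s_\mu(\theta+h),rv\rangle=\|x'-z\|_Q^2+\langle\zeta',x'-z\rangle-\mu\langle\nabla\phi(z),x'-z\rangle\ge-\nu\mu .
\]
This is the inequality defining the enlargement of a monotone operator in \cite{burachik}. By \eqref{eq:mignot}, $\|s'-\bar s-E(h+rv)\|\le r$. Taking the supremum over $v$ yields
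\begin{equation}\label{eq:position}
\|s_\mu(\theta+h)-\bar s-Eh\|\le\kappa_1r,\qquad\kappa_1=\nu+\|E\|+1 .
\end{equation}

\emph{Step 2: nearby central points.} Put $\kappa_2=3\kappa_1$ and $\epsilon_0=1/(6\kappa_2)$. Let $\|h\|\le Rr$, $0<\epsilon\le\epsilon_0$ and $\|v\|=1$. Let $z$ and $z'$ be the central points at $\theta+h$ and $\theta+h+\epsilon rv$, and let $\Delta s$ be the corresponding increment of $s_\mu$. By \eqref{eq:position}, $\|\Delta s\|\le\kappa_2r$. Let $\bar H$ be the mean of $H_\mu$ over the segment $[z,z']$, and let $t=\|z'-z\|_z$. By \eqref{eq:central} and (B2),
\begin{equation}\label{eq:secant}
z'-z=\epsilon rP(\bar H)v,\qquad\frac{\mu t^2}{1+t}\le\|z'-z\|_{\bar H}^2=\langle\Delta s,\epsilon rv\rangle\le\kappa_2\epsilon\mu .
\end{equation}
Since $\kappa_2\epsilon\le1/6$, it follows that
\begin{equation}\label{eq:t}
\|z'-z\|_z\le\min\{1/2,\sqrt{2\kappa_2\epsilon}\}.
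\end{equation}

\emph{Step 3: stability of the Jacobian.} Keep $\|h\|\le Rr$ and put $H=H_\mu(z)$. Consider any $t\in[0,1/2]$ and any symmetric $H'$ with
\begin{equation}\label{eq:compare}
(1-t)^2H\preceq H'\preceq(1-t)^{-2}H .
\end{equation}
Then $H'\succeq H/4$ and $-6tH\preceq H'-H\preceq6tH$. Let $d=P(H)v$, $d'=P(H')v$ and $e=d'-d\in\ker A$. Optimality gives $e^THd=e^TH'd'$. Hence $e^TH'e=e^T(H-H')d$ and $e^THe=e^T(H-H')d'$, which imply
\begin{equation}\label{eq:pert}
\|e\|_H\le24\,t\,\min\{\|d\|_H,\|d'\|_H\}.
\end{equation}
By (B1) and \eqref{eq:t}, we may apply this with $t=1/2$ and $H'=\bar H$, taking $\epsilon=\epsilon_0$ in Step 2. Then \eqref{eq:secant} gives $\|d'\|\le\kappa_2/\epsilon_0$ and $\|d'\|_H\le2\sqrt{\kappa_2/\epsilon_0}$. So $\|P(H)v\|_H\le\kappa_3:=26\sqrt{\kappa_2/\epsilon_0}$ for every unit vector $v$.

For any $e\in\ker A$, it follows that $\|e\|^2=e^THP(H)(e,0)\le\kappa_3\|e\|_H\|e\|$, that is, $\|e\|\le\kappa_3\|e\|_H$. Returning to \eqref{eq:pert}, we obtain
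\begin{equation}\label{eq:stable}
\|P(H')-P(H)\|\le24\kappa_3^2\,t\qquad\text{whenever \eqref{eq:compare} holds.}
\end{equation}
Using $H'=\bar H$ once more, for each $v$, we also get $\|Jz_\mu(\theta+h)\|\le\kappa_4:=\kappa_2/\epsilon_0+12\kappa_3^2$.

\emph{Step 4: averaging.} Discard the null set given by Lemma~\ref{lem:scales} for $u_k=z_{\mu_k}$ and the constant functions $r_k=\sqrt{\mu_k}$. Take $a=\bar x(\theta)$ and $D=J\bar x(\theta)$. Take an integer $M\ge\kappa_4$ bounding $\|D\|$ and all $\|Ju_k(\theta)\|$, which exists by Step 3. Fix a power of two $w$ with $q^{w/2}\le\epsilon_0$, and let $R=q^{-w/2}$.

For large $k$, condition \eqref{eq:a} holds with $\eta=\kappa_1q^{w/2}$ by \eqref{eq:position}, and \eqref{eq:b} holds with $\eta=0$. Condition \eqref{eq:c} holds with $\eta=24\kappa_3^2(2\kappa_2q^{w/2})^{1/2}$ by \eqref{eq:t}, (B1) and \eqref{eq:stable}. Letting $K\to\infty$ and then $w\to\infty$ in Lemma~\ref{lem:scales} gives
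\[
\frac1K\sum_{k=1}^KJz_{\mu_k}(\theta)\to J\bar x(\theta).
\]
Finally, (B1) and \eqref{eq:stable} give $\|J^\OS x_k-Jz_{\mu_k}(\theta)\|\le24\kappa_3^2\beta_k$ for large $k$. The theorem follows with $\kappa(\theta)=24\kappa_3^2$.
\end{proof}

The two remaining results rest on an estimate along a single segment of parameters.

\begin{lemma}\label{lem:segment}
Let $\theta\in\Theta$ and $u=(\dot c,\dot b)$, and suppose that $(\bar x+td,\lambda+t\dot\lambda)\in S(\theta+tu)$ for $|t|\le1$. Let $x$ have centering error at most $1/2$ for $(\mu,\theta)$. Put $\Gamma=4(\nu+1)$, $\dot\zeta=\dot c+A^T\dot\lambda-Qd$ and $e=J_\theta F_\mu(x,\theta)u-d$. Then $e\in\ker A$ and
\begin{equation}\label{eq:star}
v^TQe+\mu\langle v,d+e\rangle_x=\langle\dot\zeta,v\rangle\qquad\text{for all }v\in\ker A .
\end{equation}
Moreover, for all $v\in\RR^n$,
\[
|\langle\dot\zeta,v\rangle|\le\tfrac12\Gamma\mu\|v\|_x,\qquad\|d\|_x\le\Gamma,\qquad\|e\|_x\le\tfrac32\Gamma,\qquad\|e\|_Q\le\tfrac34\Gamma\sqrt\mu .
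\]
\end{lemma}

\begin{proof}
Since $Ad=\dot b$, we have $e\in\ker A$, and \eqref{eq:star} is the optimality condition defining $P(H_\mu(x))u$. Write $z=z_\mu(\theta)$ and $\zeta=c+A^T\lambda-Q\bar x$. By (B1), the seminorms $\|\cdot\|_x$ and $\|\cdot\|_z$ are within a factor $2$ of each other. Subtracting the optimality conditions of $\bar x$ and $z$, and using (B3),
\begin{equation}\label{eq:gap}
0\le\langle\zeta,\bar x-z\rangle\le\langle\zeta,\bar x-z\rangle+\|\bar x-z\|_Q^2=\mu\langle\nabla\phi(z),\bar x-z\rangle\le\nu\mu .
\end{equation}

We have $\zeta+t\dot\zeta\in N_\cC(\bar x+td)$ for $|t|\le1$. For $|t|<1$ this vector is orthogonal to $d$, so $\langle\dot\zeta,d\rangle=0$. If $\|v\|_z<1$, then $z\pm v\in\cC$, and therefore
\[
\langle\zeta+\dot\zeta,z+v-\bar x-d\rangle\le0,\qquad\langle\zeta-\dot\zeta,z-v-\bar x+d\rangle\le0 .
\]
Adding these inequalities gives $\langle\dot\zeta,v\rangle\le\langle\zeta,\bar x-z\rangle\le\nu\mu$. The first bound follows by homogeneity.

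Next, let $y\in\cC$ and $y'=(y+z)/2$. By (B3), $\langle\nabla\phi(y'),y'-z\rangle=\langle\nabla\phi(y'),y-y'\rangle\le\nu$. Then (B2) and the inequality $t^2/(1+t)\ge t-1$ yield
\[
\|y-z\|_z\le2\nu+2-\langle\nabla\phi(z),y-z\rangle .
\]
Sum this over $y=\bar x\pm d$. Since $\langle\nabla\phi(z),\bar x-z\rangle\ge0$ by \eqref{eq:gap}, we get $\|d\|_z\le2\nu+2$, hence the second bound.

Finally, \eqref{eq:star} with $v=e$ gives $\|e\|_Q^2+\mu\|e\|_x^2\le\frac32\Gamma\mu\|e\|_x$, which implies the last two bounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:qp}]
On $B(\theta,\delta)$, the optimal value $V(c,b)$ is a polynomial of degree at most two. Every multiplier is a subgradient of $V(c,\cdot)$, so it equals $\nabla_bV$ and is affine in the parameter. Thus Lemma~\ref{lem:segment} applies to every $u$ with $\|u\|<\delta$.

Apply it to such a $u$, with associated $d,\dot\zeta,e$, and to $u'=(\dot c',0)$ with $\|\dot c'\|<\delta$, with associated $d'\in\ker A$ and $\dot\zeta'$. At every parameter of the ball, the solution can move within $\cC$ in both directions $\pm d'$. So the normal vector is orthogonal to $d'$ throughout the ball, and $\langle\dot\zeta,d'\rangle=0$. Using $Ae=0$ and then \eqref{eq:star} with $v=d'$,
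\[
\langle\dot c',e\rangle=d'^TQe+\langle\dot\zeta',e\rangle=-\mu\langle d',d+e\rangle_x+\langle\dot\zeta',e\rangle\le\Big(\frac52+\frac34\Big)\Gamma^2\mu=52(\nu+1)^2\mu .
\]
Since $e=(J_\theta F_\mu(x,\theta)-J\bar x(\theta))u$, the supremum over $u$ and $\dot c'$ gives the result.
\end{proof}

The following fact is classical, and we include its short proof.

\begin{lemma}\label{lem:cells}
If $\cC$ is a polyhedron, then $\Theta$ is covered by finitely many closed polyhedra, on each of which $S$ has an affine selection.
\end{lemma}

\begin{proof}
The graph of $N_\cC$ is the union, over the faces $\mathcal F$ of $\cC$, of the $n$-dimensional polyhedra $\mathcal F\times N_{\mathcal F}$, where $N_{\mathcal F}$ is the normal cone along the relative interior of $\mathcal F$. The linear map $(x,\zeta,\lambda)\mapsto(Qx+\zeta-A^T\lambda,Ax)$ sends the $m$-dimensional polyhedra $\mathcal F\times N_{\mathcal F}\times\RR^p$ onto closed polyhedra covering $\Theta$. The images of dimension $m$ cover a dense subset of $\Theta$, hence all of it. On each of them the map has an affine inverse.
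\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:conservative}]
Here $\bar x$ is single-valued, and it is locally Lipschitz by Lemma~\ref{lem:cells}. We first bound $P(H)$ for $H=H_\mu(x)$. Since $H\succeq Q$, we have $\|P(H)(\dot c,0)\|\le\|Q^{-1}\|\|\dot c\|$. Write $H=\tilde G^TW\tilde G$, where $\tilde G$ stacks $Q^{1/2}$ and $G$, and $W$ is diagonal and positive. Let the columns of $Z$ form a basis of $\ker A$, and put $X=\tilde GZ$ and $d_0=A^T(AA^T)^{-1}\dot b$. Then
\[
P(H)(0,\dot b)=d_0-Z(X^TWX)^{-1}X^TW\tilde Gd_0 .
\]
For $X$ of full column rank, $(X^TWX)^{-1}X^TW$ is bounded uniformly over positive diagonal $W$ \cite{stewart}. So $\mathcal D$ is bounded with nonempty values. Its graph is closed by a diagonal argument.

Let $\mathcal L$ be a finite set of affine functions whose signs define the polyhedra of Lemma~\ref{lem:cells}. For $\theta\in\Theta$, let $\mathcal T(\theta)$ be the space of directions along which all $\ell\in\mathcal L$ vanishing at $\theta$ are constant. Choose $\epsilon>0$ such that $B(\theta,2\epsilon)\subset\Theta$ and the other elements of $\mathcal L$ do not vanish on this ball. If $u\in\mathcal T(\theta)$, $\|u\|<\epsilon$ and $\|\theta'-\theta\|<\epsilon$, then any of the polyhedra that contains $\theta'$ also contains $\theta'\pm u$. For large $j$, Lemma~\ref{lem:segment} therefore gives
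\[
\big\|J_\theta F_{\mu^j}(x^j,\theta^j)u-\big(\bar x(\theta^j+u)-\bar x(\theta^j)\big)\big\|_Q\le3(\nu+1)\sqrt{\mu^j}.
\]
In the limit, $Du=\bar x(\theta+u)-\bar x(\theta)$ for all $D\in\mathcal D(\theta)$.

Let $\gamma$ be an absolutely continuous curve in $\Theta$. The derivative of each $\ell\circ\gamma$ vanishes almost everywhere on its zero set, so $\gamma'(t)\in\mathcal T(\gamma(t))$ for almost every $t$. For such $t$, the preceding identity and the local Lipschitz continuity of $\bar x$ give $(\bar x\circ\gamma)'(t)=D\gamma'(t)$ for all $D\in\mathcal D(\gamma(t))$.
\end{proof}

\end{document}
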